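# The Price of Ordinal Data in High-dimensional Latent Graphical Models: Minimax Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy is lost when the variables of a sparse Gaussian copula graphical model are recorded on ordinal scales. Suppose the graph has degree at most $s$, the unknown cutoffs are bounded, and the latent correlation matrix has smallest eigenvalue at least $1/\tau$. For $n\gtrsim s^8\log d$, the minimax entrywise error for the latent precision matrix is
$$s^{(1-2/\tau)_++o(1)}\sqrt{\log d/n}.$$
Existing guarantees have a factor $s$ in this expression, and Gaussian observations have a factor 1. There is therefore a phase transition at smallest eigenvalue $1/2$. Above it, binary data attain the Gaussian exponent. Below it, every procedure loses a power of the degree, whatever the number of levels. We also construct an asymptotically normal edge test with the optimal exponent.

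## 1 Introduction

Survey responses, disease grades and ratings are commonly modeled as discretized coordinates of a latent Gaussian vector. The graph of interest is the support of its precision matrix $\Omega$. The standard method estimates each latent correlation from one pair of variables and passes the resulting matrix to a Gaussian procedure. Fan et al. (2017) developed it for binary and continuous data, Feng and Ning (2019) for ordinal and continuous data, and Göbler et al. (2022) for general mixed data.

The guarantees depend on the matrix $\ell_1$ norm $M_n$ of $\Omega$. With the CLIME estimator of Cai et al. (2011), the entrywise bound is of order $M_n^2\sqrt{\log d/n}$, and $M_n^2$ can be of the order of the degree $s$. Feng and Ning meet $M_n$ in both estimation and testing, and interpret it as a cost of working with mixed data. For continuous copula data, such $\ell_1$ factors can be removed (Barber and Kolar, 2018; Zhao, 2026). This leaves the question of how much of the cost is forced by discretization.

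We answer this question up to a factor $s^{o(1)}$, and make three contributions. (1) We prove a lower bound on the Fisher information of a thresholded Gaussian vector, with no restriction on its largest eigenvalue or factor structure. (2) We use it to construct an estimator and a test whose error factor is $s^{(1-2/\tau)_++o(1)}$. (3) We prove that no procedure has a smaller exponent.

The closest earlier results are the pairwise bounds above and the Gaussian minimax theory of Ren et al. (2015). Suggala et al. (2017) and Lee and Gu (2026) also estimate latent graphs from bivariate tables. Guo et al. (2015) use an approximate EM algorithm. Dirksen et al. (2022) study covariance estimation from signs. Our procedure uses the joint likelihood of two neighborhoods, and the main work is to bound its information.

The proof borrows four ideas: the inequality of Brascamp and Lieb (1976), splitting a Gaussian vector by adding and subtracting noise (Rasines and Young, 2023), inverse probability weights (Horvitz and Thompson, 1952), and the telescoping of conditional variances in pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012).

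Section 2 gives the model, Section 3 the procedure and Section 4 the results. The proofs follow the references.

## 2 Background

### 2.1 Notation

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_1$ the largest column sum and $\|\cdot\|_F$ the Frobenius norm. A subscript $V$ selects a subvector or principal submatrix. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change between lines.

### 2.2 Latent Gaussian Copula Model

**Definition 1** (Feng and Ning, 2019). Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. A continuous variable $X_j$ is an unknown strictly increasing function of $Z_j$. An ordinal variable is $X_j=\sum_{p=1}^{N_j}1(Z_j>\Delta_j^{(p)})$, with unknown cutoffs.

We observe $n$ independent copies of $X$, and the target is $\Omega=\Sigma^{-1}$.

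## 3 Methodology

### 3.1 Estimate the Latent Correlation Matrix

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. Binarize each ordinal variable at its first cutoff, and each continuous variable at its median in the first part. From now on we write $X_j=1(Z_j>\Delta_j)$.

From the second part, compute the frequencies $\hat P_{jl}$ of the events $\{X_j=X_l=1\}$, $j\le l$. Let $(\tilde\Sigma,\tilde\Delta)$ minimize
$$\max_{j\le l}|\hat P_{jl}-P_{\Sigma,\Delta}(X_j=X_l=1)|$$
over the parameters satisfying Assumptions 1–3 below. Put $\tilde\Omega=\tilde\Sigma^{-1}$.

### 3.2 Learning and testing the latent graph structure

For a pair $(a,b)$, let $V$ be the union of the supports of columns $a$ and $b$ of $\tilde\Omega$. The law of $X_V$ is parametrized by $\Delta_V$ and the off-diagonal entries of $\Sigma_V$. Let $\mathsf s$ be its score, $\mathcal I$ its Fisher information, and $\mathsf g$ the gradient of $(\Sigma_V^{-1})_{ab}$, all evaluated at the pilot. Define
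$$\psi_{ab}=\mathsf g^T\mathcal I^{-1}\mathsf s(X_V),\qquad \hat\sigma_{ab}^2=\mathsf g^T\mathcal I^{-1}\mathsf g .$$

Divide the third part into $\lceil32\log d\rceil$ groups of equal size. The estimator $\hat\Omega_{ab}$ is $\tilde\Omega_{ab}$ plus the median of the group means of $\psi_{ab}$. For inference we use $\bar\Omega_{ab}$, which is $\tilde\Omega_{ab}$ plus the mean of $\psi_{ab}$ over the third part.

## 4 Theoretical properties

Fix $B\ge1$ and $\tau>1$, and put $\alpha=(1-2/\tau)_+$.

**Assumption 1.** All cutoffs lie in $[-B,B]$.

**Assumption 2.** $\lambda_{\min}(\Sigma)\ge1/\tau$.

**Assumption 3.** The latent graph has degree at most $s$, where $s\ge1$.

These are the conditions of the estimation theorem of Feng and Ning. Their other two conditions follow, since $|\Sigma_{jl}|\le1-1/\tau$ for $j\ne l$ and $\|\Omega\|_1\le\tau\sqrt{s+1}$. In this section $\epsilon>0$ is arbitrary, and constants depend only on $(B,\tau,\epsilon)$.

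**Proposition 1.** Let $X_j=1(Z_j>\Delta_j)$, $j\le k$, satisfy Assumptions 1 and 2. Let $H$ be symmetric with zero diagonal and let $\mu\in\mathbb R^k$. Let $\delta^2$ be the Fisher information of $X$ at $t=0$ along the path $Z\sim N(t\mu,\Sigma+tH)$. Then
$$\|\Omega H\Omega\|_{\max}\le Ck^{\alpha+\epsilon}\delta .$$

The left side is the speed at which $\Omega$ changes along the path. The vector $\mu$ accounts for the unknown cutoffs.

**Theorem 1.** Suppose $d\ge\max(s^2,C)$ and $n\ge Cs^8\log d$.

(i) Under Assumptions 1–3, with probability at least $1-1/d$,
$$\|\hat\Omega-\Omega\|_{\max}\le Cs^{\alpha+\epsilon}\sqrt{\log d/n}.$$

(ii) Let all variables be ordinal, with any prescribed numbers of levels. For every estimator $\check\Omega$, there is a law satisfying Assumptions 1–3 under which, with probability at least $1/2$,
$$\|\check\Omega-\Omega\|_{\max}\ge cs^{\alpha-\epsilon}\sqrt{\log d/n}.$$

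Thresholding $\hat\Omega$ recovers the graph when every edge weight exceeds twice the bound in (i). Since $\alpha<1$, this improves the pairwise guarantee by a power of $s$ for every $\tau$. If $Z$ were observed, Proposition 1 would hold with $\sqrt2\,\tau\delta$ on the right. The loss for $\tau>2$ is thus caused by discretization alone.

**Theorem 2.** Let $a\ne b$. Under Assumptions 1–3, $\hat\sigma_{ab}\le Cs^{\alpha+\epsilon}$. If $s^4\log d=o(\sqrt n)$, then
$$\sqrt{n'}(\bar\Omega_{ab}-\Omega_{ab})/\hat\sigma_{ab}\to_d N(0,1).$$
Conversely, if $d>s$ and $n\ge Cs^2$, there are two laws in the class, one with $\Omega_{ab}=0$ and one with $|\Omega_{ab}|\ge cs^{\alpha-\epsilon}/\sqrt n$, whose $n$-fold products are within total variation distance $1/2$.

The lower bound comes from ceiling effects. An edge weight can depend on a small sum of many large factors, each measured by its own block of variables. If one block lies entirely in its top category, that sum is hidden.

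The upper bound has two stages. We first show that binary data carry the Gaussian information in suitable large subsets of the variables, up to a subpolynomial factor. We then combine these subsets, and only this stage costs a power of $s$.

## 5 Conclusion

The minimax exponent for latent graphs with bounded cutoffs is $(1-2/\tau)_+$, and one bit per variable attains it. We have not determined the factor $s^{o(1)}$ or optimized the sample size conditions. The test of Feng and Ning needs fewer observations, under an additional bound on $\lambda_{\max}(\Sigma)$. Our pilot uses $(s,\tau,B)$ and a combinatorial search, and we make no claim about running time.

# Supplementary material

Sections A–C prove Proposition 1, and Sections D–E prove the theorems. Symbols introduced in Sections B–E are local to their section.

## A Preliminaries

Fix $0<\lambda<\sigma^2<1/\tau$ with $\lambda<1/2$. Constants may depend on these numbers. We write $x\lessapprox y$ for $x\le k^{o(1)}y$ as $k\to\infty$, uniformly in the model and the path.

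Put $\Gamma=\Sigma-\sigma^2I$, so that $c\Sigma\preceq\Gamma\preceq\Sigma$. Write $Z$ as $W\sim N(0,\Gamma)$ plus independent $N(0,\sigma^2I)$ noise. Given $W$, the $X_j$ are independent with success probabilities $\Phi((W_j-\Delta_j)/\sigma)$. Since $-(\log\Phi)''(x)\ge ce^{-x^2/2}$, for some $c_0\in(0,1]$,
$$-\partial_w^2\log P(X_j\mid W_j=w)\ge D(w):=c_0e^{-w^2/(2\lambda)}.\tag{1}$$

**Directions.** A direction is a pair $\vartheta=(H,\mu)$ with $H$ symmetric. Let $q$ be the score of $W\sim N(t\mu,\Gamma+tH)$ at zero, which is a quadratic polynomial. Auxiliary randomization will always have a law that does not depend on $t$.

The *response* $E[qf]$ of a statistic $f$ is the derivative of its mean. We have $\delta=\|E[q\mid X]\|$. Hence a function $f$ of $X$ and independent randomization has response at most $\delta\|f\|$ in absolute value. For a set $V$, put
$$|\vartheta|_V^2=\|E[q\mid W_V]\|^2=\tfrac12\|\Gamma_V^{-1/2}H_V\Gamma_V^{-1/2}\|_F^2+\mu_V^T\Gamma_V^{-1}\mu_V .$$

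The rescaling $Z_j\mapsto Z_j+th_j(Z_j-\Delta_j)$ leaves $X$ unchanged. Its direction $\vartheta_h$ has $H_{jl}=(h_j+h_l)\Sigma_{jl}$ and $\mu_j=-h_j\Delta_j$, and subtracting it does not change $\delta$. With $\Sigma$ in place of $\Gamma$, the first term of $|\vartheta_h|_V^2$ equals $h_V^T(I+\Sigma_V^{-1}\circ\Sigma_V)h_V$. The entrywise product lies between $0$ and $\tau I$. Thus
$$c\|h_V\|_2\le|\vartheta_h|_V\le C\|h_V\|_2.\tag{2}$$

If $H$ has zero diagonal, the responses of $X_j$ and $X_jX_l$ give $|\mu_j|,|H_{jl}|\le C\delta$. Here we use that the univariate and bivariate normal densities at the cutoffs are bounded below. In that case
$$\|q\|\le Ck\delta.\tag{3}$$
This proves Proposition 1 for bounded $k$.

**Brascamp–Lieb inequality (BL).** Suppose a density on a convex set has negative log-Hessian at least $\mathsf H(x)\succ0$. Put $|\nabla f|_*^2=\nabla f^T\mathsf H^{-1}\nabla f$. Then $\operatorname{Var}f\le E|\nabla f|_*^2$. We use three standard consequences.

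- For $p\ge2$, $\|f-Ef\|_p\le C_p\||\nabla f|_*\|_p$. To see this, apply BL to $|f-Ef|^{p/2}$.
- If $|\nabla f|_*\le1$, then $Ee^{c|f-Ef|}\le C$ (Gromov and Milman, 1983).
- Under a Gaussian law reweighted by a log-concave function, a centered linear function is sub-Gaussian, with its Gaussian variance as proxy. To see this, apply BL to each exponential tilt.

For diagonal $\mathsf D\succeq0$ and $g_1$ in its range, we also use the elementary inequality
$$(g_1+g_2)^T(\Gamma^{-1}+\mathsf D)^{-1}(g_1+g_2)\le g_1^T\mathsf D^{-1}g_1+g_2^T\Gamma g_2.\tag{4}$$

**Matrix Chernoff inequality** (Tropp, 2012). Let independent positive semidefinite $k\times k$ matrices have norms at most $R$, and let their sum have mean $I$. Then the sum is at least $I/2$, except with probability at most $ke^{-1/(8R)}$.

## B The information in large subsets

For rates $\pi\in(0,1]^k$ and a polynomial $f$ of degree at most two with Hessian $Q$, define
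$$\|f\|_\pi^2=\operatorname{Var}f(W)+\sum_j\frac{\|\partial_jf(W)\|^2}{\pi_j}+\sum_{j\ne l}\frac{Q_{jl}^2}{\pi_j\pi_l},\qquad N_\pi(\vartheta)=\sup_{\|f\|_\pi\le1}E[qf].$$
The quantity $N_\pi$ measures the Gaussian signal when coordinate $j$ is observed with probability $\pi_j$. We show that, down to order $\delta$, it can be reduced by a large factor through a modest reduction of the rates.

Let $A,A_1$ be independent random sets, each containing $j$ independently with probability $\pi_j$. Let $G,G'$ be two observations of $W$ with independent $N(0,\operatorname{diag}(\pi)^{-1})$ errors. Let $S,\Psi$ be the conditional mean and covariance of $W$ given $(A,W_A,G)$, and let $\dot S,\dot\Psi$ be their derivatives along $\vartheta$. Then
$$\Psi\preceq\operatorname{diag}(\pi)^{-1},\qquad \sum_l\pi_l\Psi_{jl}^2\le\Psi_{jj}\le1.\tag{5}$$

**Lemma 1.** With $q^*=E[q\mid A,A_1,W_{A\cup A_1},G,G']$,
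$$\|q^*\|^2+E\Big[\sum_j\pi_j(\dot S_j^2+\dot\Psi_{jj}^2)+\sum_{j,l}\pi_j\pi_l\dot\Psi_{jl}^2\Big]\le CN_\pi(\vartheta)^2.$$

*Proof.* Given the sets, $q^*$ is a quadratic polynomial in the vector that equals $W_j$ on $A\cup A_1$ and $(G_j+G'_j)/2$ elsewhere. The covariance of this vector is at least $c\operatorname{diag}(n_j)$, where $n_j=1$ on $A\cup A_1$ and $n_j=1/\pi_j$ elsewhere. Hence
$$E\Big[\sum_jn_j(\partial_jq^*)^2+\sum_{j,l}n_jn_l(\partial_{jl}q^*)^2\Big]\le C\|q^*\|^2 .$$
The $n_j$ are independent and $En_j^{-1}\le3\pi_j$. By Cauchy–Schwarz, $f=E[q^*\mid W]$ satisfies $\|f\|_\pi\le C\|q^*\|$. Since $E[qf]=\|q^*\|^2$, we get $\|q^*\|\le CN_\pi(\vartheta)$.

Given $(A,W_A,G)$, the vector $G'$ has mean $S$ and covariance $\Psi+\operatorname{diag}(\pi)^{-1}\preceq2\operatorname{diag}(\pi)^{-1}$. Its expected conditional Fisher information is at most $\|q^*\|^2$. This bounds the terms in $\dot S_j$ and the double sum.

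Finally, consider $\sum_{j\in A_1}\dot\Psi_{jj}\{(W_j-S_j)^2-\Psi_{jj}\}$. Its response is $y=E\sum_j\pi_j\dot\Psi_{jj}^2$, and its second moment is at most $4y$ by (5). Thus $y\le4\|q^*\|^2$. ∎

Put $\omega_j=1(j\in A_1)/\pi_j$.

**Lemma 2.** Condition on $(A,W_A,G)$. Let $\phi_j,\phi_j'$ be centered variables, each equal to a constant plus $\omega_j$ times a function of $X_j$ bounded by 1. Let $|z_{jl}|\le1$. Then
$$E\Big(\sum_ja_j\phi_j\Big)^2\le C\sum_j\frac{a_j^2}{\pi_j},$$
and both $\sum_{j\ne l}a_{jl}\phi_j\phi_l'$ and $\sum_{j\ne l}a_{jl}\Psi_{jl}\omega_j\omega_lz_{jl}(X_j,X_l)$ have variance at most $C\sum_{j\ne l}a_{jl}^2/(\pi_j\pi_l)$.

*Proof.* Write $\phi_j=\bar\phi_j+\tilde\phi_j$, where $\bar\phi_j=E[\phi_j\mid W]$ is a $C$-Lipschitz function of $W_j$. Given $W$, the $\tilde\phi_j$ are independent and centered, with variances at most $1/\pi_j$. The first claim follows from the Gaussian Poincaré inequality and (5).

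Expand the first quadratic sum in the same way. Terms with two tildes are orthogonal for distinct unordered pairs. For the terms with one tilde use conditional independence, and for those with none use Poincaré. In both cases the bound is $C\sum_j\pi_j^{-1}E(\sum_la_{jl}\bar\phi_l')^2$ plus its transposed version, and the first claim applies.

For the second quadratic sum, expand $z_{jl}$ in products of indicators and center each $\omega_j1(X_j=x)$. The quadratic parts have just been bounded. The linear parts have variance at most $C\sum_j\pi_j^{-1}(\sum_l|a_{jl}\Psi_{jl}|)^2$ plus the transposed version. Cauchy–Schwarz and (5) finish the proof. ∎

Define $v_j(\pi)=[(\Gamma^{-1}+\operatorname{diag}\pi)^{-1}]_{jj}\in[0,1]$, which is decreasing in $\pi$. Products and inequalities of rate vectors are coordinatewise.

**Lemma 3.** Let $\gamma>0$ be sufficiently small. For every $\pi$ and $\vartheta$, there are random $h\in\mathbb R^k$ and $\chi,\pi'\in(0,1]^k$, with $\pi'\le\chi\pi/2$, such that
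$$EN_{\pi'}(\vartheta-\vartheta_h)^2\le C\delta^2+C\gamma N_\pi(\vartheta)^2,\tag{6}$$
$$E\log\frac{\pi_j}{\pi_j'}\le C+\frac C\gamma\log\Big(\frac{32\log k}{\gamma^2}\Big)\{Ev_j(\gamma\chi\pi/2)-v_j(\pi)\}.\tag{7}$$
The constant $C$ does not depend on $\gamma$.

*Proof.* We build a statistic that uses the unobserved vector $S$ and whose response is close to the new signal. We then show that it can be replaced by an observable statistic at small cost.

**Step 1: conditional bridges.** Given $(A,W_A,G)$, we have $Z\sim N(S,\Psi+\sigma^2I)$. Let $P_j$ and $P_{jl}$ be the conditional means of $X_j$ and $X_jX_l$. With $\partial_j=\partial/\partial S_j$, put
$$y_j=\frac{X_j-P_j}{\partial_jP_j},\qquad y_{jl}=\frac{X_jX_l-P_{jl}-(\partial_jP_{jl})y_j-(\partial_lP_{jl})y_l}{\partial P_{jl}/\partial\Psi_{jl}} .$$
These variables are centered. Under a perturbation that preserves the conditional variances of $Z_j$ and $Z_l$, their conditional responses are the changes in $S_j$ and $\Psi_{jl}$. Differentiating their zero means shows that $y_j'=\partial_jy_j$ has conditional mean $-1$, and that $\partial_ly_{jl}$ has conditional mean zero.

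At $\Psi_{jl}=0$ we have $y_{jl}=y_jy_l$, so write $y_{jl}=y_jy_l+\Psi_{jl}z_{jl}$. The denominators are normal densities with covariance between $\sigma^2I$ and $2I$. Hence, for a constant $C_0$ and $\Lambda_j=e^{C_0(1+S_j^2)}$,
$$|y_j|,|y_j'|\le\Lambda_j,\qquad |z_{jl}|,|\partial_lz_{jl}|\le\Lambda_j\Lambda_l .$$
Fix $\theta=\min\{\lambda/18,1/(64C_0)\}$, and take $\gamma\le\theta$.

**Step 2: the new rates.** Draw independent $W^\circ\sim N(0,\Gamma)$ and $\xi\sim N(0,\theta I)$, and put $\widetilde W=W+\sqrt\theta W^\circ+\xi$. Form $A_0$ by keeping each element of $A$ with probability $\gamma$. Draw independent $T_j>0$ with $P(T_j>t)=e^{-t^2/\theta}$.

Let $\mathcal O$ consist of $A,A_0,T$ and, for $j\in A_0$, the value of $\widetilde W_j$ clipped to $[-T_j,T_j]$. Let $U\subset A_0$ be the set of unclipped coordinates. Given $\widetilde W$, it contains each $j$ independently with probability
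$$\beta_j=\gamma\pi_j\chi_j,\qquad \chi_j=e^{-\widetilde W_j^2/\theta}.$$

Put $\Psi^0=(\Gamma^{-1}+\theta^{-1}I_U)^{-1}$, where $I_U$ is the coordinate projection. For fixed sets $U\subset A$, the Gaussian conditional covariance of $S$ given $(W+\xi)_U$ is $\Psi^0-\Psi$. Let $\eta_j=\Psi_{jj}^0-\Psi_{jj}$. Define the good set $\mathcal G=\{j:\eta_j\le\gamma\}$, and let $\mathcal B$ be its complement.

Apply matrix Chernoff, given $\widetilde W$, to $16\log k\,\Gamma^{-1}+I_U$ normalized by its mean. The random summands have norm at most $1/(16\log k)$, and the deterministic part can be split into small pieces. Off an event of probability at most $1/k$, the matrix is at least half its mean. Let $\iota=1/k$ on that event and $\iota=1$ otherwise. Since $\Gamma^{-1}\succeq I/k$, we always have
$$(\Psi^0)^{-1}\succeq\iota\operatorname{diag}(\beta)/(32\log k).$$
The left side is $\mathcal O$-measurable. Taking conditional expectations gives
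$$\Psi^0\preceq\operatorname{diag}(\kappa\pi)^{-1},\qquad\kappa_j=\frac{\gamma E[\iota\chi_j\mid\mathcal O]}{32\log k}.\tag{8}$$

With $m_j=E[S_j\mid\mathcal O]$, set
$$\tilde\pi_j=\pi_je^{-m_j^2/\theta},\quad h_j=\frac{\dot\Psi_{jj}}{2(\Psi_{jj}+\sigma^2)}\quad(j\in\mathcal G),\qquad\quad \tilde\pi_j=\gamma\kappa_j\pi_j,\quad h_j=0\quad(j\in\mathcal B).$$
Finally, put $\pi'=\chi\tilde\pi/2$.

**Step 3: proof of (7).** We have $Em_j^2\le1$ and $E\log(1/(\iota\chi_j))\le C$. By Jensen's inequality, the left side of (7) is at most $C+P(j\in\mathcal B)\log(32\gamma^{-2}\log k)$. Since $P(j\in\mathcal B)\le E\eta_j/\gamma$, it remains to bound $E\eta_j$.

We use the identity
$$v_j(\pi)=\min_a\Big\{(e_j-a)^T\Gamma(e_j-a)+\sum_la_l^2/\pi_l\Big\},$$
where $e_j$ is a coordinate vector. For fixed $U$, the entry $\Psi^0_{jj}$ is the least mean squared error of a linear predictor of $W_j$ from $(W+\xi)_U$. Choose the coefficients $a_l1(l\in U)/\beta_l$ and average over $U$. This gives $E[\Psi^0_{jj}\mid\widetilde W]\le v_j(\beta/2)$.

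Next let $K=(\Gamma^{-1}+\operatorname{diag}\pi)^{-1}\succeq cI$. Then $K_{jj}-\Psi_{jj}\le C\sum_{l\in A}K_{jl}^2$. By convexity of $t\mapsto v_j(t\pi)$,
$$\sum_l\pi_lK_{jl}^2=-\frac{d}{dt}v_j(t\pi)\Big|_{t=1}\le2\{v_j(\pi/2)-v_j(\pi)\}.$$
Thus $E\eta_j\le C\{Ev_j(\beta/2)-v_j(\pi)\}$, which proves (7).

**Step 4: the statistic.** Put $x^2=EN_{\tilde\pi}(\vartheta-\vartheta_h)^2$. Since $\pi'\le\tilde\pi$, it suffices to bound $x$.

Let $f(w)=\frac12w^TQw+f_1^Tw+f_0$ be the Riesz representer, in $\|\cdot\|_{\tilde\pi}$, of the response along $\vartheta-\vartheta_h$. Its coefficients are $\mathcal O$-measurable. With the coefficients held fixed, its response along $\vartheta-\vartheta_h$ and $\|f\|_{\tilde\pi}^2$ both equal $N_{\tilde\pi}(\vartheta-\vartheta_h)^2$.

The vector $\zeta=W-W^\circ/\sqrt\theta$ has covariance $(1+1/\theta)\Gamma$ and is independent of $\mathcal O$. Choose $f_0$ so that $E[f(\zeta)\mid\mathcal O]=0$.

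Let $\mathcal H=(\mathcal O,W^\circ,W_A,G)$. Given $\mathcal H$, we still have $W\sim N(S,\Psi)$. Put
$$\bar\zeta=E[\zeta\mid\mathcal H]=S-W^\circ/\sqrt\theta,\qquad g=\nabla f(\bar\zeta).$$
Given $A$, the Gaussian vector $\bar\zeta$ is uncorrelated with $\widetilde W_A$, and is therefore independent of $\mathcal O$. Define
$$\psi=f(\bar\zeta)+\tfrac12\operatorname{tr}(Q\Psi)+\sum_{j\in\mathcal G}g_j\omega_jy_j+\tfrac12\sum_{j\ne l\in\mathcal G}Q_{jl}\omega_j\omega_ly_{jl}.$$

Given $\mathcal O$, the Gaussian variables are conditioned on $\widetilde W_U$ and restricted to a convex set. Applying the regression coefficients of $S_j$ on $(W+\xi)_U$ to $\widetilde W_U$ shows that the Gaussian conditional variance of $S_j$ is at most $\eta_j+\theta$. So for $j\in\mathcal G$, the variable $S_j-m_j$ is conditionally sub-Gaussian with proxy $2\theta$. Consequently
$$E[\Lambda_j^4\mid\mathcal O]^{1/2}\le C\pi_j/\tilde\pi_j\quad(j\in\mathcal G),\qquad E[g_j^4\mid\mathcal O]^{1/2}+Q_{jj}^2\le C\|\partial_jf\|^2\quad(\text{all }j).\tag{9}$$
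The last norm is taken under $N(0,\Gamma)$ with $f$ fixed. Lemma 2 and (9) give $\|\psi\|\le Cx$.

**Step 5: its response.** Reversing the signs of all Gaussian variables preserves their law at $t=0$. It also preserves $U,\tilde\pi,h$ and $f$. Hence terms that are odd under this reversal have mean zero.

Write $W=(W'+\theta\zeta)/(1+\theta)$, where $W'=W+\sqrt\theta W^\circ$ is independent of $\zeta$, and expand $q$. Terms involving only $W'$ contribute nothing to $E[qf(\zeta)]$. The bilinear term contributes a multiple of $E[f_1^TH\Gamma^{-1}W']$, which is zero by symmetry. The remaining terms give
$$E[qf(\zeta)]=E[\tfrac12\operatorname{tr}(QH)+f_1^T\mu].\tag{10}$$

Given $\mathcal H$, the variables $\psi$ and $f(\zeta)$ have the same mean. The conditional response of $f(\zeta)$ is $g^T\dot S+\frac12\operatorname{tr}(Q\dot\Psi)$. To compute that of $\psi$, we may subtract the rescaling $h$ from the conditional law of $Z$. This replaces $(\dot S,\dot\Psi)$ by
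$$\dot S_j^h=\dot S_j-h_j(S_j-\Delta_j),\qquad\dot\Psi^h_{jl}=\dot\Psi_{jl}-(h_j+h_l)(\Psi+\sigma^2I)_{jl}.$$
Now $\dot\Psi^h_{jj}=0$ on $\mathcal G$. By Step 1, the conditional response of $\psi$ is $g^T\dot S^h+\frac12\operatorname{tr}(Q\dot\Psi^h)-R$, where
$$R=\sum_{j\in\mathcal B}g_j\dot S_j+\tfrac12\sum_{(j,l)\notin\mathcal G^2}Q_{jl}\dot\Psi^h_{jl}.$$

We have $E[\bar\zeta S^T\mid\mathcal O]=\Gamma-\Psi$, and $E[h_jf_{1j}S_j]=0$ by symmetry. Therefore
$$E\sum_jh_j\{g_j(S_j-\Delta_j)+[Q(\Psi+\sigma^2I)]_{jj}\}=E\sum_jh_j\{(Q\Sigma)_{jj}-f_{1j}\Delta_j\}.$$
The right side is the expected response of the fixed polynomial $f$ along $\vartheta_h$. Together with (10), this gives $E[q\psi]=x^2-ER$.

We have $\tilde\pi\le\pi$ everywhere and $\tilde\pi_j\le\gamma\pi_j$ on $\mathcal B$. Also $\sum_{j,l}\pi_j\pi_lh_j^2\Psi_{jl}^2\le C\sum_j\pi_j\dot\Psi_{jj}^2$ by (5). Apply Cauchy–Schwarz to $R$, with weights $\pi_j$ on the linear and diagonal terms and $\pi_j\pi_l$ on the others. Lemma 1 and (9) yield
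$$x^2\le E[q\psi]+C\sqrt\gamma\,xN_\pi(\vartheta).\tag{11}$$

**Step 6: removing $S$.** Let $\mathcal X=(A,A_1,X_{A\cup A_1})$ and $\psi_1=E[\psi\mid\mathcal X,\mathcal O,W^\circ]$. Under this conditioning, the remaining Gaussian variables are conditioned on $(W+\xi)_U$ and reweighted by a log-concave function. By BL,
$$\|\psi-\psi_1\|^2\le E(\partial_e\psi)^2,$$
where $\partial_e$ differentiates in $S$ along a conditionally independent vector $e\sim N(0,\Psi^0-\Psi)$. Explicitly,
$$\begin{aligned}\partial_e\psi={}&\sum_{j\in\mathcal B}g_je_j+\sum_{j\in\mathcal G}g_je_j(1+\omega_jy_j')+\sum_{j\in\mathcal G}\omega_jy_j\Big(Q_{jj}e_j+\sum_{l\in\mathcal B}Q_{jl}e_l\Big)\\&+\sum_{j\ne l\in\mathcal G}Q_{jl}e_l\{\omega_jy_j(1+\omega_ly_l')+\Psi_{jl}\omega_j\omega_l\partial_lz_{jl}\}.\end{aligned}$$

By Step 1, the last three sums are centered given $(\mathcal H,e)$, so Lemma 2 applies to them. On $\mathcal G$ we have $Ee_j^2\le\gamma$. By (8), $E(\sum_{l\in\mathcal B}a_le_l)^2\le\gamma\sum_{l\in\mathcal B}a_l^2/\tilde\pi_l$. Put $w_j=\Lambda_j^2/\pi_j$ on $\mathcal G$ and $w_j=1/\tilde\pi_j$ on $\mathcal B$. Then, using (9),
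$$\|\psi-\psi_1\|^2\le C\gamma E\Big[\sum_jw_j(g_j^2+Q_{jj}^2)+\sum_{j\ne l}w_jw_lQ_{jl}^2\Big]\le C\gamma x^2.\tag{12}$$

**Step 7: removing $\mathcal O$.** Let $\bar\psi=E[\psi_1\mid\mathcal X,W]$, which depends on $W$ only through $W_A$. Let $\psi_2=E[\psi\mid\mathcal X]$. For $j\in A$, the score of $(\mathcal O,W^\circ)$ with respect to $W_j$ is $u_j=E[\xi_j/\theta\mid\mathcal O,W^\circ,W]$. It vanishes unless $j\in A_0$. These scores are orthogonal given $(\mathcal X,W)$.

Suppose $W_j\ge0$ and $j\in A_0$, and put $p=P(\widetilde W_j<T_j\mid W,W^\circ,T)$. The conditional second moment of $u_j$ is at most $C\sqrt p$. This is immediate for $p\ge1/2$. For $p<1/2$, the event $\widetilde W_j<T_j$ contributes at most $C\sqrt p$ by Cauchy–Schwarz. Its complement is a single atom of the clipped variable, and contributes at most $Cp$ because $E\xi_j=0$.

A union bound over $W_j^\circ,\xi_j,T_j$ gives $E[p\mid W]\le3e^{-W_j^2/(18\theta)}$. The case $W_j<0$ is symmetric. By the choice of $\theta$,
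$$E[u_j^2\mid\mathcal X,W]\le C\gamma D(W_j).$$
Since $\partial_j\bar\psi=E[\psi_1u_j\mid\mathcal X,W]$, BL with (1) and (4), followed by Bessel's inequality, gives
$$\|\bar\psi-\psi_2\|^2\le E\sum_{j\in A}\frac{(\partial_j\bar\psi)^2}{D(W_j)}\le C\gamma\|\psi_1\|^2\le C\gamma x^2.\tag{13}$$

Finally,
$$E[q\psi]=E[q\psi_2]+E[q^*(\bar\psi-\psi_2)]+E[q^*(\psi-\psi_1)].$$
We may use $q^*$ in the last two terms because the differences are conditionally independent of $W$ given the variables that define $q^*$. The statistic $\psi_2$ is observable, so the first term is at most $C\delta x$. Lemma 1 and (11)–(13) give $x\le C\delta+C\sqrt\gamma N_\pi(\vartheta)$, which proves (6). ∎

**Lemma 4.** Fix $r$. Let $U$ be a random set with $\max_jP(j\notin U)=o(1)$, and let $J\ge0$ be a random variable on the same space. There are $L=o(\log k)$ realizations $(U_i,J_i)$ with $J_i\le2L\,EJ$ and the following property. They generate a partition of $\{1,\dots,k\}$ into $k^{o(1)}$ cells, any $r$ of which lie in a common $U_i$.

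*Proof.* Let $p=o(1)$ bound the omission probabilities, with $0<p\le4^{-r}$. Put $L_0=\lceil2\log(4k)/\log(1/p)\rceil$ and take $L=rL_0+1$ independent copies. A coordinate is omitted more than $L_0$ times with probability at most $2^Lp^{L_0+1}\le1/(4k)$. Also $\sum_iJ_i\le2L\,EJ$ with probability at least $1/2$. So with positive probability this bound holds and any $r$ cells are omitted by at most $rL_0<L$ copies. ∎

**Lemma 5.** Fix $r$, and let $H$ have zero diagonal. There are a vector $h$ and a partition into $k^{o(1)}$ cells such that $|\vartheta-\vartheta_h|_V\lessapprox\delta$ for every union $V$ of at most $r$ cells. Moreover, $\max_j|h_j|\lessapprox\delta$.

*Proof.* Iterate Lemma 3 from $\pi^{(0)}=(1,\dots,1)$, with fresh randomness in each round. The resulting directions $\vartheta^{(i)}$ differ from $\vartheta$ by rescalings, so they have the same $\delta$.

Take $\gamma$ small enough that $C\gamma\le\sqrt\gamma\le1/2$ in (6). After $i_0=\lceil4\log k/\log(1/\gamma)\rceil$ rounds, (3) and (6) give
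$$EN_{\pi^{(i_0)}}(\vartheta^{(i_0)})^2\le C\delta^2.$$

With $i_1=1+\lceil\log_2(1/\gamma)\rceil$, we have $\pi^{(i+i_1)}\le\gamma\chi^{(i)}\pi^{(i)}/2$. The differences in (7) therefore telescope, and their sum over all rounds is at most $i_1$. Hence
$$E\log(1/\pi_j^{(i_0)})\le Ci_0+C_\gamma\log\log k .$$

Given $p>0$, the right side is at most $p^2\log k$ if $\gamma$ is small and then $k$ is large. By Markov's inequality, $U=\{j:\pi_j^{(i_0)}\ge k^{-p}\}$ omits each $j$ with probability at most $p$. A centered quadratic polynomial in $W_U$ has $\|f\|_{\pi^{(i_0)}}\le Ck^p\|f\|$. Thus $E|\vartheta^{(i_0)}|_U^2\le Ck^{2p}\delta^2$.

Let $p\to0$ slowly and apply Lemma 4. We obtain sets $U_i$ and vectors $h^i$ with $|\vartheta-\vartheta_{h^i}|_{U_i}\lessapprox\delta$. On a cell $I\subset U_i\cap U_{i'}$, inequality (2) gives $\|h_I^i-h_I^{i'}\|_2\lessapprox\delta$. Define $h$ on each cell from any $U_i$ that contains it. Another application of (2) proves the first claim. The second follows because $\vartheta-\vartheta_h$ has diagonal entries $-2h_j$. ∎

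## C Proof of Proposition 1

Fix $\epsilon\in(0,1)$. Put $r_0=\lceil6/\epsilon\rceil$, $r_1=r_0+4$ and $n_1=\lceil8/\epsilon\rceil$. Apply Lemma 5 with $r=(n_1+1)r_1$, and replace $\vartheta$ by $\vartheta-\vartheta_h$. This changes $(\Omega H\Omega)_{ab}$ by $(h_a+h_b)\Omega_{ab}$, whose absolute value is $\lessapprox\delta$. We still have $\|q\|\lessapprox k\delta$.

Fix $u$ with $u^T\Sigma u\le1$. Put $W_u=u^TW$ and $\nu=k^{1/2-\lambda+\epsilon}$. We shall prove
$$|u^THu|\lessapprox k^{\epsilon}\nu^2\delta.\tag{14}$$
Polarization with $u=\Omega(e_a\pm e_b)/(2\sqrt\tau)$ then gives the proposition, on taking $\lambda$ close to $\min(1/\tau,1/2)$ and $\epsilon$ small.

Refine the partition by the dyadic size of $|u_j|$, treating all values below $1/k$ together. Every cell $I$ then satisfies $|I|\,\|u_I\|_\infty^2\le C$. This property and the conclusion of Lemma 5 persist under further refinement.

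**Step 1: estimating $W_u$ cell by cell.** For a cell $I$, put
$$K=|I|^{1-\lambda},\qquad\varphi=\frac1{D+1/K},\qquad M_I=K^{-2}\sum_{j\in I}\varphi(W_j),\qquad L_I=\log(1+k^{-\epsilon}M_I).$$
The variable $M_I$ is large when many coordinates of the cell are far from their cutoffs. With $p=\lambda/(1-\lambda)<1$, we have $\varphi\le K^{1-p}D^{-p}$. Also $ED(W_j)^{-p}\le C$, because $\Gamma_{jj}<1-\lambda$. Since $|I|K^{1-p}=K^2$, it follows that $EM_I\le C$.

Differentiation gives
$$|\varphi'|+|\varphi''|\le C\varphi\log k,\qquad\varphi'^2/D\le CK^2\varphi\log k.\tag{15}$$

Apply BL to the law of $W_I$ given $X_I$. By (15), $|\nabla L_I|_*^2\le Ck^{-\epsilon}\log k$ everywhere. For $u_I^TW_I$, use (4) and split the coordinates according to whether $D(W_j)\ge1/K$. At most $2KM_I$ coordinates fail this condition, and the others satisfy $1/D\le2\varphi$. Hence
$$|u_I|_*^2\le C\|u_I\|_\infty^2K^2(M_I+M_I^2)\le C\nu^2e^{2L_I}.$$

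Define the estimation errors
$$R_I=E[L_I\mid X_I]-L_I,\qquad N_I=E[u_I^TW_I\mid X_I]-u_I^TW_I,$$
and let $R,N$ be their sums over the $k^{o(1)}$ cells. For large $k$ and each fixed $p$, the exponential and moment forms of BL give
$$Ee^{k^{\epsilon/3}\sum_I|R_I|}\le C,\qquad\|N_Ie^{-L_I}\|_p\le C_p\nu.\tag{16}$$

Put $\Theta=\exp(-2\sum_IL_I)$. Both
$$Y=W_u+N\qquad\text{and}\qquad\chi=\Theta e^{-2R}$$
are functions of $X$. By (16), $\|\chi Y^i\|_p\lessapprox\nu^i$ for $i\le2$.

Let $\chi_0=\Theta\sum_{i\le r_0}(-2R)^i/i!$. Then $\|(\chi-\chi_0)Y^i\|_p\lessapprox k^{-2}\nu^i$. Since $\|q\|\lessapprox k\delta$, every function $g$ of $X$ satisfies
$$|E[q\chi_0Y^ig]|\lessapprox\delta\nu^i\|g\|_4,\qquad i\le2.\tag{17}$$

**Step 2: functions with small response.** Define
$$\mathcal DF=\tfrac12\operatorname{tr}(H\nabla^2F)+\mu^T\nabla F,\qquad\mathcal D_1F=(Hu)^T\nabla F+(u^T\mu)F,$$
where a function of $(W,X)$ is first replaced by its conditional mean given $W$. With $\ell=(Hu)^T\Gamma^{-1}W+u^T\mu$, Gaussian integration by parts gives $E[qF]=E\mathcal DF$ and $E[\ell F]=E\mathcal D_1F$. The product rule gives
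$$\begin{aligned}E[qW_uF]&=E[W_u\mathcal DF+\mathcal D_1F],\\E[qW_u^2F]&=E[W_u^2\mathcal DF+2W_u\mathcal D_1F]+(u^THu)EF.\end{aligned}\tag{18}$$

Let $\beta_r$ be the maximum of $\|E[\ell\mid W_V]\|$ over unions $V$ of at most $r$ cells. Note that $\beta_r\le\|\ell\|\le C\|q\|\lessapprox k\delta$.

Call $F=g(W_V,X_V)\,\Xi(W)$ a *term of order $r$* if $V$ is such a union and $\Xi$ is smooth. Its *size* is $\|g\,[\Xi]\|$, where
$$[\Xi]=|\Xi|+\sum_j|\partial_j\Xi|+\sum_{j,l}|\partial_{jl}\Xi|.$$
We claim that a term of order $r\le(n_1+1)r_1-2$ and size $z$ satisfies, for $i\le2$,
$$|E[W_u^i\mathcal DF]|\lessapprox\delta z,\qquad|E[W_u^i\mathcal D_1F]|\lessapprox\beta_{r+2}z.\tag{19}$$

To prove this, let $q_V=E[q\mid W_V]$. Let $\dot S,\dot\Psi$ now denote the derivatives of the conditional mean and covariance of $W$ given $W_V$. Lemma 5 applies to $V\cup\{j,l\}$. By the chain rule for Fisher information, $\|q_V\|$, $\|\dot S_j\|$ and $|\dot\Psi_{jl}|$ are all $\lessapprox\delta$.

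Let $E_t$ denote expectation after shifting the mean of $W$ to $t\Gamma u$. Its density relative to the original law is $\exp(tW_u-t^2u^T\Gamma u/2)$. Computing the response of $F$ by conditioning on $W_V$ gives
$$E_t\mathcal DF=E_t\Big[g\Big\{q_V(W-t\Gamma u)\,\Xi+\dot S(W-t\Gamma u)^T\nabla\Xi+\tfrac12\operatorname{tr}(\dot\Psi\nabla^2\Xi)\Big\}\Big].$$

Differentiate at most twice at $t=0$. Since $u^T\Gamma u\le1$, the coefficients of $g\Xi$, $g\partial_j\Xi$ and $g\partial_{jl}\Xi$ are polynomials of degree at most four, with $L^2$ norms $\lessapprox\delta$. By Gaussian hypercontractivity, the maximum of their absolute values also has norm $\lessapprox\delta$. Cauchy–Schwarz proves the first bound in (19). The second follows by the same argument with the direction $(0,Hu)$, together with $|u^T\mu|\le\beta_r$.

By (15),
$$\sum_j|\partial_j\Theta|+\sum_{j,l}|\partial_{jl}\Theta|\lessapprox\Theta\min\Big(1,k^{-\epsilon}\sum_IM_I\Big).$$
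Expanding the powers of $R$ and $N$ and using (16) now gives two facts.

- For $i\le2$, $\chi_0N^i$ is a sum of $k^{o(1)}$ terms of order $r_0+i$ and size $\lessapprox\nu^i$.
- $\chi_0-1$ is a sum of $k^{o(1)}$ terms of order $r_0$ and size $\lessapprox k^{-\epsilon/4}$.

Both facts also hold when size is measured in $L^4$. In particular, $E\chi_0\to1$.

**Step 3: bounding $\beta_r$.** Let $V$ be a union of at most $r\le n_1r_1$ cells. Put $g=E[\ell\mid X_V]$ and $\beta=\beta_{r+r_1}$, so that $\|g\|_4\le C\beta$. By (18),
$$\|g\|^2=E\mathcal D_1\{(1-\chi_0)g\}+E[q\chi_0Yg]-E[W_u\mathcal D(\chi_0g)]-E\mathcal D(\chi_0Ng).$$
Hence (17) and (19) give
$$\|g\|^2\lessapprox k^{-\epsilon/4}\beta^2+\nu\delta\beta.\tag{20}$$

Next put $w=(Hu)_V$ and $\mathsf D=\operatorname{diag}(D(W_j))_{j\in V}$. Applying BL to $w^T\Gamma_V^{-1}W_V$ gives
$$\operatorname{Var}g\ge E\,w^T(\Gamma_V+\mathsf D^{-1})^{-1}w .$$
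Let $U=\{j:|W_j^*|\le(\log k)^{1/4}\}$, where $W^*$ is an independent copy of $W$. Then $P(j\notin U)=o(1)$, and $D(W_j^*)\ge k^{-o(1)}$ on $U$. A form $w^TM^{-1}w$ can only decrease when $w$ and $M$ are restricted to a subset. Therefore
$$E_U\|E[\ell\mid W_{V\cap U}]\|^2\lessapprox\|g\|^2.$$

Sum this over the $k^{o(1)}$ choices of $V$ and apply Lemma 4. Refine the current partition by the one obtained. Any $r$ new cells lie in some $V\cap U_i$, so (20) gives
$$\beta_r^{\rm new}\lessapprox k^{\epsilon/8}\nu\delta+k^{-\epsilon/8}\beta_{r+r_1}.$$
Do this for $r=n_1r_1,(n_1-1)r_1,\dots,r_1$, rebuilding the objects of Step 1 after each refinement. The final partition has $k^{o(1)}$ cells and $\beta_{r_1}\lessapprox k^{\epsilon/8}\nu\delta$.

**Step 4: conclusion.** For the final partition, expand $Y^2=W_u^2+2W_uN+N^2$. By (18) and (19),
$$|E[q\chi_0Y^2]-(u^THu)E\chi_0|\lessapprox\nu^2\delta+\nu\beta_{r_1}.$$
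By (17), $|E[q\chi_0Y^2]|\lessapprox\nu^2\delta$. Since $E\chi_0\to1$, this proves (14). ∎

## D Upper bounds in Theorems 1 and 2

By Hoeffding's inequality, the cutoffs induced by the sample medians lie in $[-1,1]$, except with probability $2de^{-cn}$. The map from univariate and bivariate probabilities to $(\Sigma,\Delta)$ is Lipschitz on the parameter set. So with probability at least $1-d^{-2}$, the pilot has entrywise error at most $\varepsilon_n=C\sqrt{\log d/n}$. Its error is also $O_P(\varepsilon_n)$ along any sequence. Condition on the first two parts of the sample, and put $k=|V|\le2s+2$.

Since $\tilde\Omega-\Omega=\tilde\Omega(\Sigma-\tilde\Sigma)\Omega$, we have $\|\tilde\Omega-\Omega\|_{\max}\le Cs\varepsilon_n$. Columns $a$ and $b$ of $\Omega$ therefore have $\ell_1$ norm at most $Cs^2\varepsilon_n$ outside $V$. The matrix $(\Omega_{V^c})^{-1}$ is a conditional covariance, so its entries are bounded by 1. The Schur complement formula gives
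$$|\Omega_{ab}-(\Sigma_V^{-1})_{ab}|\le Cs^4\varepsilon_n^2,\qquad\tilde\Omega_{ab}=(\tilde\Sigma_V^{-1})_{ab}.$$

Proposition 1 at the pilot gives $\hat\sigma_{ab}\le Cs^{\alpha+\epsilon}$. For $a\ne b$, the direction $H=e_ae_b^T+e_be_a^T$ has $\delta\le\tau$ and changes the target at speed at least 1. So $\hat\sigma_{ab}\ge1/\tau$.

The function $\psi_{ab}$ is the observed score of a direction with $\delta=\hat\sigma_{ab}$. By (3) and hypercontractivity, $\|\psi_{ab}\|_p\le C_pk\hat\sigma_{ab}$ under the pilot law.

Let $L$ be the likelihood ratio of the Gaussian vector $Z_V-\Delta_V$ under the truth against the pilot. Let $q_0$ be its linear term in the parameter difference, so that $\|q_0\|\le Ck\varepsilon_n$. If $(H_0,\mu_0)$ is that difference in whitened coordinates, then
$$EL^2=\det(I-H_0^2)^{-1/2}e^{\mu_0^T(I-H_0)^{-1}\mu_0},\qquad E[Lq_0]=\|q_0\|^2+\tfrac12\mu_0^TH_0\mu_0.$$
It follows that $\|L-1\|\le Ck\varepsilon_n$ and $\|L-1-q_0\|\le Ck^2\varepsilon_n^2$.

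By construction, $E[\psi_{ab}q_0]$ is the linear term in $(\Sigma_V^{-1}-\tilde\Sigma_V^{-1})_{ab}$. The remainder is at most $Ck^2\varepsilon_n^2$. Under the true law we thus have
$$|\tilde\Omega_{ab}+E\psi_{ab}-\Omega_{ab}|\le C(s^4+s^2\hat\sigma_{ab})\varepsilon_n^2,$$
$$|\operatorname{Var}\psi_{ab}-\hat\sigma_{ab}^2|\le Cs^3\varepsilon_n\hat\sigma_{ab}^2,\qquad E|\psi_{ab}|^3\le Cs^3\hat\sigma_{ab}^3.$$

By Chebyshev's and Hoeffding's inequalities, the median of means is within $C\hat\sigma_{ab}\varepsilon_n$ of $E\psi_{ab}$, except with probability $d^{-4}$. A union bound proves Theorem 1(i). If $s^4\log d=o(\sqrt n)$, the bias is $o_P(\hat\sigma_{ab}/\sqrt n)$ and Lyapunov's condition holds. This proves the normal limit in Theorem 2. ∎

## E Lower bounds in Theorems 1 and 2

First let $\tau>2$ and let $s$ be large. Put $\sigma^2=1/\tau$ and $\rho^2=1-\sigma^2$.

**The construction.** Take $m$ blocks of $N$ variables, and put $k=mN$. Let $G\sim N_m(0,\omega^2(I-\mathbf 1\mathbf 1^T/m))$, where $\omega^2(1-1/m)=\rho^2-2/k$. All variables $\zeta$ and $\xi$ below are independent standard normals. For $0\le t\le1/2$, define
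$$F_i=G_i+\frac{\zeta_0+\sqrt{1-t}\,\zeta}{\sqrt k},\qquad Z_{il}=F_i+\sigma\xi_{il},$$
$$Z_a=c_1\zeta_0+c_2\zeta_1+\sigma\xi_a,\qquad Z_b=c_1\zeta_0-c_2\zeta_1+\sigma\xi_b.$$

Since $\sum_iG_i=0$, the variance of $\zeta_0$ given all $Z_{il}$ is $v_t=(1-t+\sigma^2)/(2-t+\sigma^2)$. Choose $c_1^2+c_2^2=\rho^2$ and $c_2^2=c_1^2v_0$. The conditional covariance of $Z_a$ and $Z_b$ is then $c_1^2(v_t-v_0)$. Hence
$$\Omega_{ab}(0)=0,\qquad|\Omega_{ab}(t)|\ge ct.$$

Discretize at any fixed cutoffs in $[-B/2,B/2]$, and call the resulting law $P_t$. The covariance is at least $\sigma^2I$, and the block variables have variance $1-t/k$. Standardizing them preserves Assumptions 1 and 2 and the value of $\Omega_{ab}$.

**Marking a saturated block.** Put
$$z=B+1+\sigma\sqrt{2\log N},\qquad\chi(f)=\tfrac12\{1-(f-z)^2\}_+^4 .$$
Given $F_i=f$, block $i$ lies entirely in its top categories with probability at least $\chi(f)$. We can therefore generate it by marking it with probability $\chi(F_i)$, setting it to the top categories if marked, and sampling from the residual law otherwise.

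Give the observer $\zeta_0$, $\zeta_1$, the index $i$ of the first marked block among the first $m/2$, and all $F_l$ with $l\ne i$. If there is no such block, give all of $F$. The ordinal data can be simulated from this observation without knowing $t$. Let $\mathcal I(t)$ be its Fisher information.

For large $N$, we have $\rho^2\le\omega^2\le2$ and $\operatorname{Cov}F=\omega^2I-\kappa_t\mathbf 1\mathbf 1^T$ with $0\le\kappa_t\le\omega^2/m$. So the density of $(F_1,\dots,F_{m/2})$ is at most $\sqrt2$ times that of independent $N(0,\omega^2)$ variables. Also
$$p:=E\chi(\omega\xi)\ge ce^{-z^2/(2\rho^2)}=N^{-1/(\tau-1)-o(1)}.$$
Choose an even $m=N^{1/(\tau-1)+o(1)}$ with $mp\ge8\log N$. The probability that none of the first $m/2$ blocks is marked is then at most $\sqrt2N^{-4}$. The complete-data score has bounded fourth moment, so this event contributes at most $CN^{-2}$ to $\mathcal I(t)$.

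**The information bound.** Given $\zeta_0$, the density of $F$ is $g(f)\varphi_t(\sum_lf_l)$. Here $g(f)\propto\exp\{-\|f-\bar f\mathbf 1\|_2^2/(2\omega^2)\}$, and $\varphi_t$ is a normal density with variance $(1-t)m/N$. Thus $\partial_t\varphi_t=-\frac m{2N}\varphi_t''$.

If $i$ is the first marked block, integrate by parts twice in the unobserved coordinate $f_i$. This shows that the observed score is the conditional expectation of
$$-\frac m{2N}\,\frac{\partial_i^2\{\chi(F_i)g(F)\}}{\chi(F_i)g(F)} .$$
The second fraction is at most $C\chi(F_i)^{-1/2}(1+G_i^2)$ in absolute value, and $G_i=F_i-\bar F$. By the density comparison, its second moment on the marked event is at most
$$Cz^4\sum_{i\ge1}(1-p)^{i-1}P(|\omega\xi-z|<1)+CmE\bar F^4\le Cz^4e^{Cz}=N^{o(1)}.$$

Therefore $\mathcal I(t)\le N^{o(1)}(m/N)^2=k^{-2\alpha+o(1)}$, uniformly in $t$. Take the largest $N$ with $k+1\le s$. Then $k=s^{1-o(1)}$ and Assumption 3 holds.

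Only the variance of one Gaussian variable depends on $t$, and it decreases. Hence $dP_t/dP_0\le\sqrt2$, and the Kullback–Leibler divergence is at most a constant times the squared Hellinger distance. Integrating the information bound along the path gives
$$\mathrm{KL}(P_t\|P_0)\le Ct^2s^{-2\alpha+2\epsilon}.\tag{21}$$

If $\tau\le2$ or $s$ is bounded, use instead two variables with a small correlation $t$. Data processing gives $\mathrm{KL}\le Ct^2$, so (21) again holds, with $|\Omega_{ab}(t)|\ge t$.

**Conclusion.** Taking $t=cs^{\alpha-\epsilon}/\sqrt n$ and applying Pinsker's inequality proves the converse in Theorem 2.

For Theorem 1(ii), place $J=\lfloor d/(s+1)\rfloor\ge\sqrt d/3$ independent copies of the construction among the $d$ variables, and leave the other variables isolated. Under hypothesis $i$, copy $i$ has parameter $t=cs^{\alpha-\epsilon}\sqrt{\log d/n}$ and all others have parameter zero.

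The $J$ precision matrices are separated by $ct$ in maximum norm. By (21), each hypothesis has $n$-sample divergence at most $\frac14\log J$ from the law with all parameters zero. Fano's inequality gives error probability at least $1/2$ once $J\ge16$. ∎
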